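# Competing with Every Covered Policy: Single-Loop Actor–Critic without Irreducibility

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hamza and Chen recently showed that a single-loop off-policy actor–critic method has an $\epsilon$-optimal last iterate after $\tilde O(\epsilon^{-2})$ transitions. Their behavior policy must be stationary, have full support, and induce an irreducible chain, and their bound grows like $H^{14}$ in the horizon $H=1/(1-\gamma)$. We keep their actor updates, change the critic, and remove all three hypotheses. For every finite MDP and every history-dependent way of collecting one trajectory, the last iterate competes with all policies from all initial states. Its loss against a policy depends on the data only through the visits to the state–action pairs that this policy uses.

In the setting of Hamza and Chen, the sample complexity becomes $\tilde O(BH^2/(d_*\epsilon^2)+Ht_*)$ for every $\epsilon>0$. Here $B\le H$ is the span of the optimal value (or one, if larger), and $d_*$ and $t_*$ are the smallest stationary probability and the largest hitting time among the pairs of one optimal policy. The first term is minimax optimal. The main technical device is a convex correction of the critic's target, whose curvature cancels the variance of its increments at each pair separately.

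## 1 Introduction

An actor–critic method learns to control a Markov decision process (MDP) by maintaining a policy together with an estimate of its value [2]. In a single-loop implementation, both are updated after every transition. The critic therefore never evaluates a fixed policy, which makes sharp guarantees hard to obtain.

For value-based methods, much is known about learning from one trajectory. Variance-reduced $Q$-learning estimates the optimal action values with cubic dependence on $H=1/(1-\gamma)$ [6]. With pessimism, it needs data only along an optimal policy [7]. Both methods use nested loops and a mixing behavior chain.

For single-loop actor–critic, Hamza and Chen [1] proved the last-iterate sample complexity

$$\tilde O\left(\frac{n^2m^2H^{14}}{(\mu_{b,\min}\pi_{b,\min})^4\log(1/\sigma_b)\,\epsilon^2}\right).$$

Here $n$ and $m$ count states and actions, $\mu_{b,\min}$ and $\pi_{b,\min}$ are the smallest state and action probabilities of the behavior policy, and $\sigma_b$ is its mixing rate. They assume that some policy induces an irreducible chain, which they show is necessary for visiting every state infinitely often. Yet a learner need not visit every state to act well. One unreachable state or one unplayed action makes their bound infinite, even if it is irrelevant to the task.

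This leads us to ask: *can a single-loop actor–critic method match every policy that its data cover, at the optimal rate, with no assumption on how the trajectory explores?* We construct such a method.

### 1.1 Main Contributions

Our algorithm reads one transition per iteration, uses one constant stepsize for all its updates, and stores no transition model.

- **A Last-Iterate Guarantee without Exploration Assumptions.** Theorem 1 bounds the loss against every policy, from every state, in terms of that policy's variances and the observed visits. The chain may be reducible or periodic, and the behavior may be nonstationary or adaptive.
- **Optimal Rates under Coverage.** In the setting of [1], we replace $H^{14}$ by $BH^2$, reduce the coverage exponent from four to one, remove the factor $n^2m^2$, and move the effect of mixing into a term free of $\epsilon$. Proposition 1 matches the leading term. The bound also yields the rate $\varepsilon^{-2}$, with linear dependence on the bias span, for average reward.
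- **Technical Contributions.** We split a slowly moving target into dyadic increments and apply a slightly convex map to each. This gives a drift inequality for each state–action pair that does not involve the coverage of any other pair.

These results concern a new critic, not the plain TD critic of [1]. It needs the sample budget in advance and a factor $O(\log T)$ more memory and work. Our logarithmic factors are larger than those of [1], and we have not optimized constants.

### 1.2 Related Literature

**Single-Loop Actor–Critic.** The closest work is [1], whose actor updates we use. Kumar et al. [8] obtain $O(\epsilon^{-2})$ with momentum, under an exploration condition and sampling from occupancy measures. Li et al. [9] obtain a last-iterate $O(\epsilon^{-2})$ bound with mini-batches from an exploratory behavior policy.

**Minimax and Span-Dependent Rates.** With a generative model, the minimax rate is $nmH^3/\epsilon^2$ [3]. Variance reduction attains it [4, 5, 10], and [11] does so at every accuracy without storing a model, together with the optimal average-reward rate. Span-dependent discounted rates appear in [12, 13]. For average reward on one trajectory, Lee et al. [14] obtain $\varepsilon^{-2}$ with quadratic span dependence by a value-based method, and $\varepsilon^{-4}$ by a policy-based method.

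**Partial Coverage.** Pessimism gives guarantees under single-policy coverage [15]. The optimal rate is known for model-based learning from independent data [16], and for nested-loop $Q$-learning on a mixing trajectory when $\epsilon$ is small enough [7]. Our leading term has the form of the finite-horizon, model-based bound of Yin and Wang [17]. Zanette et al. [18] compete with arbitrary policies using an actor–critic method that repeatedly processes a stored dataset.

| Work | Complexity, up to logarithms | Data requirement | Single loop |
|---|---|---|---|
| [6], estimating $Q^*$ | $H^3/(d_{\min}\min\{1,\epsilon^2\})+Ht_{\rm mix}/d_{\min}$ | Ergodic, all pairs | No |
| [13] | $nm(BH^2/\epsilon^2+H^5)$ | Generative model | No |
| [1] | The bound displayed above | Irreducible, all pairs | Yes |
| **Corollary 1** | $BH^2/(d_*\epsilon^2)+Ht_*$ | Pairs of one optimal policy | Yes |
| **Theorem 1** | Depends on the observed visits | None | Yes |

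*Table 1. Discounted guarantees. Here $d_{\min}$ is the smallest stationary probability of a pair and $t_{\rm mix}$ is the mixing time.*

**In summary,** these sharp rates rely on a simulator, stored data, or nested loops. We borrow several of their ingredients: recentering and monotone lower estimates [4, 5], clipped increments [10], pessimism [7, 15], and total-variance bounds [3, 12]. Nested reference points were used in optimization by Zhou et al. [19]. To our knowledge, the convex correction and the resulting pairwise drift argument are new.

### 1.3 Preliminaries

Consider a finite MDP with $n$ states, $m$ actions, kernel $p$, rewards $r\in[0,1]$, and discount $\gamma\in(0,1)$. We write $x=(s,a)$ for a pair and $V^\pi,Q^\pi,V^*,Q^*$ for the usual value functions. Policies are stationary and may be randomized. Vector inequalities are entrywise, and $\|\cdot\|$ is the sup norm.

For $f\in\mathbb R^n$, let $Pf(x)$, $\operatorname{Var}_x(f)$ and $\operatorname{sd}_x(f)$ be its mean, variance and standard deviation under $p(\cdot\mid x)$. Put

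$$\operatorname{sp}(f)=\max f-\min f,\qquad B=\max\{1,\operatorname{sp}(V^*)\},\qquad \sigma^\pi(x)=\gamma\operatorname{sd}_x(V^\pi).$$

The occupancy measure $\nu^\pi_{s_0}(x)=\sum_{k\ge0}\gamma^k\,\mathbb P^\pi_{s_0}((S_k,A_k)=x)$ has mass $H$. For $\nu=\nu^\pi_{s_0}$, telescoping gives

$$\sum_{x=(s,a)}\nu(x)\big(f(s)-\gamma Pf(x)\big)=f(s_0).\tag{1}$$

Expanding the inequality $\gamma P[(f-f(s))^2](x)+(1-\gamma)f(s)^2\ge\gamma\operatorname{Var}_x(f)$ gives

$$\gamma P(f^2)(x)-f(s)^2\ge 2f(s)\big(\gamma Pf(x)-f(s)\big)+\gamma\operatorname{Var}_x(f).\tag{2}$$

Sum (2) against $\nu$ and apply (1) to $f^2$. With $\nu(s)=\sum_a\nu(s,a)$ and $P_\pi$ the state kernel of $\pi$, we obtain

$$\gamma\langle\nu,\operatorname{Var}(f)\rangle\le2\sum_s\nu(s)f(s)\,(f-\gamma P_\pi f)(s).\tag{3}$$

The data form one trajectory. Given the history through $(S_t,A_t)$, the next state has law $p(\cdot\mid S_t,A_t)$. The actions may depend on the past in any way. The letter $C$ denotes an absolute constant that may change between occurrences.

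## 2 Main Results

Section 2.1 defines the algorithm, Section 2.2 states its guarantees, and Section 2.3 proves the main theorem. The appendices contain two technical proofs, the proofs of the corollaries, and the lower bound.

### 2.1 Algorithm

Fix an even budget $T$, a confidence level $\delta\in(0,1)$ and a stepsize $\omega\in(0,1]$. Let $L=2^J$ be the largest power of two with $16L\log_2T\le T$. We take $T$ large enough that $\omega L\ge8$. Set

$$\iota=\ln\frac{10nmT^3}{\delta},\quad \theta=\frac{2^{-10}}{J^2},\quad \rho_t=2^{-(t-T/2)_+/(8L)},\quad c_t=\frac{128H\rho_t}{L},\quad b_t=\frac{c_t}{\omega}.$$

Then $J\le\iota$ and $L\ge T/(32\iota)$. None of these parameters depends on the kernel or the behavior.

Besides the policy $\pi_t$ and the critic $Q_t$, the algorithm keeps a target table $W_t\in\mathbb R^n$. Write $V_t(s)=\sum_a\pi_t(a\mid s)Q_t(s,a)$. The corrected target $Y_t$ and the backup $\Theta_t$ are defined below.

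> **Algorithm 1: Single-Loop Actor–Critic with a Corrected Target**
>
> Start from a positive policy $\pi_0$, with $Q_0=0$ and $W_t=0$ for $t\le0$. For $t=0,\dots,T-1$:
>
> 1. Read the transition $(S_t,A_t,r(S_t,A_t),S_{t+1})$.
> 2. *Actor:* $\pi_{t+1}=(1-\omega)\pi_t+\omega\tilde\pi_t$, where $\tilde\pi_t=G(\pi_t,Q_t,\tau_t)$.
> 3. *Critic:* $Q_{t+1}=Q_t+\omega\,(\Theta_t-Q_t)_+$.
> 4. *Target:* $W_{t+1}=W_t+\omega\min\{b_t,\;V_t-Y_t\}$.
>
> Return $\pi_T$.

**The Actor for Policy Improvement.** We allow any update map $G$ and temperatures $\tau_t$ with the following property.

**Condition 1.** For all $t$ and $s$, $\ \sum_a\tilde\pi_t(a\mid s)Q_t(s,a)\ge\max_aQ_t(s,a)-b_t/4$.

The three updates in [1] all qualify.

- *Natural policy gradient*, $\tilde\pi_t\propto\pi_te^{Q_t/\tau_t}$: take $\tau_t\max_s\ln(1/\pi_t(a_{t,s}\mid s))\le b_t/4$, where $a_{t,s}$ maximizes $Q_t(s,\cdot)$.
- *Softmax*, $\tilde\pi_t\propto e^{Q_t/\tau_t}$: take $\tau_t\ln m\le b_t/4$.
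- *Greedy with exploration probability $\tau_t$*: take $\tau_t\|Q_t\|\le b_t/4$.

For the first two, $\tilde\pi_t$ maximizes the expected $Q_t$-value minus $\tau_t$ times the relative entropy to $\pi_t$ or to the uniform policy. Comparing with the point mass at $a_{t,s}$ gives the condition. The third case follows from $Q_t\ge0$.

**The Critic for Policy Evaluation.** We first form delayed copies of the target. Put $X_{0,t}=W_t$. For $1\le j\le J$, write $t=(k+\phi)2^j$ with $k$ an integer and $\phi\in[0,1)$, and put

$$X_{j,t}=(1-\phi)W_{(k-2)2^j}+\phi\,W_{(k-1)2^j}.$$

For $0\le j<J$, define

$$D_{j,t}=X_{j,t}-X_{j+1,t},\qquad R_{j,t}=2^{j+4}c_t,\qquad f_{j,t}(z)=z+\theta\Big[(2(J-j)-1)z+\frac{z^2}{2R_{j,t}}\Big].$$

Let $F_{j,t}=f_{j,t}(D_{j,t})$, applied entrywise, and let $F_{J,t}=X_{J,t}$. The corrected target and its correction are

$$Y_t=\sum_{j=0}^JF_{j,t},\qquad \Psi_t=Y_t-W_t.$$

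If $\theta$ were zero, the sum would telescope to $W_t$.

We estimate each $PF_{j,t}(x)$ from the last completed block of length $2^j$. This is $[(k-1)2^j,k2^j)$ with $k=\lfloor t/2^j\rfloor$. Suppose that $x$ is visited $M$ times in this block. Let $\hat F$ and $\hat v$ be the sample mean and unbiased sample variance of $F_{j,t}$ at the corresponding next states. Define

$$\mathcal L_{j,t}(x)=\begin{cases}\hat F-\sqrt{\dfrac{2\hat v\iota}{M}}-\dfrac{7\operatorname{sp}(F_{j,t})\,\iota}{3(M-1)},&M\ge2,\\[2mm] \min F_{j,t},&M\le1.\end{cases}$$

Let $\hat r_t(x)$ equal $r(x)$ if $x$ has been visited by time $t$, and zero otherwise. The backup is

$$\Theta_t=\hat r_t+\gamma\sum_{j=0}^J\mathcal L_{j,t}-2b_t.$$

For $j\ge1$, the vector $F_{j,t}$ is a polynomial of degree at most two in at most four snapshots of $W$. These snapshots are known when its sampling block begins. For $j=0$, we always have $M\le1$. It therefore suffices to keep, for each pair and level, running sums of the monomials of degree at most four in these snapshots. Memory and work per iteration are $O(nm\log T)$.

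### 2.2 Convergence Rates

In place of an exploration assumption, we use two statistics of the observed trajectory.

- $N(x)$ is one plus the smallest number of visits to $x$ in a block $[iL,(i+1)L)\subseteq[0,T)$.
- $\ell(x)$ is one plus the length of the longest run of times in $[0,T)$ with no visit to $x$.

Define $\kappa(x)=H(\iota^4\ell(x)+\omega^{-1})/L$. Since $N(x)\ge L/\ell(x)$, we have

$$H\iota/N(x)\le\kappa(x).\tag{4}$$

**Theorem 1.** *Run Algorithm 1 under Condition 1, on any finite MDP and with any rule for choosing the actions. With probability at least $1-\delta/2$, all of the following hold.*

*(1) For every $t\le T$, $Q_t\le Q^{\pi_t}$. In particular, $V_T\le V^{\pi_T}$.*

*(2) For every policy $\pi$ and every state $s$,*

$$V^\pi(s)-V_T(s)\le C\sum_x\nu_s^\pi(x)\Bigg[\underbrace{\sigma^\pi(x)\sqrt{\frac{\iota}{N(x)}}}_{\text{statistical error}}+\underbrace{\kappa(x)}_{\text{delay error}}\Bigg].$$

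*(3) If $\pi^*$ is an optimal policy with $\kappa(s,a)\le2^{-28}$ whenever $\pi^*(a\mid s)>0$, then*

$$\|V^*-V_T\|\le C\max_s\sum_x\nu_s^{\pi^*}(x)\left[\sigma^{\pi^*}(x)\sqrt{\frac{\iota}{N(x)}}+\frac{B\iota}{N(x)}\right].$$

By part (1), the bounds in (2) and (3) apply to the true value of the last iterate. Pairs that $\pi$ cannot reach from $s$ do not appear in (2). Part (3) removes the delay error once an optimal policy is visited regularly.

We now specialize to a stationary behavior policy whose chain on pairs has a single recurrent class. Periodicity, transient states and unplayed actions are allowed. Let $d$ be the stationary distribution. When $d(x)>0$, let $t_{\rm hit}(x)$ be one plus the largest expected time to reach $x$ from any pair. In the corollaries, $\omega$ is a fixed absolute constant. For general $\omega$, add $1/\omega$ to each hitting time.

**Corollary 1.** *Let $\pi^*$ be a deterministic optimal policy with $d_*:=\min_sd(s,\pi^*(s))>0$, and put $t_*=\max_st_{\rm hit}(s,\pi^*(s))$. If $T\ge CH\iota^6t_*$, then with probability at least $1-\delta$,*

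$$\|Q^*-Q^{\pi_T}\|\le\|V^*-V_T\|\le CH\iota\sqrt{\frac{B}{d_*T}}.$$

*With $\delta=1/T$, this gives $\mathbb E\|Q^*-Q^{\pi_T}\|^2\le CBH^2\iota^2/(d_*T)$. For every $\epsilon>0$, the sample complexity is therefore*

$$\tilde O\left(\frac{BH^2}{d_*\epsilon^2}+Ht_*\right).$$

Under the hypotheses of [1], we have $d_*\ge\mu_{b,\min}\pi_{b,\min}$. Appendix B shows that $t_{\rm hit}(x)\le6/((1-\sigma_b)d(x))$ when the chain mixes at rate $\sigma_b$, and that $B\le\min\{H,t_*\}$. The dependence on the horizon is thus at most cubic, and it is at most quadratic for a fixed irreducible behavior chain.

**Proposition 1.** *Let $1/H\le p_0\le1/4$, $0<\alpha\le1/4$ and $0<\epsilon\le H/64$. There are two MDPs and a positive behavior policy, irreducible in both, with $B\asymp1/p_0$ and $d_*\asymp\alpha$. Any method that returns a policy with $\|Q^*-Q^\pi\|\le\epsilon$ with probability $3/4$ in both needs $\Omega(BH^2/(d_*\epsilon^2))$ transitions.*

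We do not claim that the additive term $Ht_*$ is optimal. The next corollary does not require any optimal policy to be covered.

**Corollary 2.** *For a policy $\pi$ and an initial distribution $\zeta$, put $\bar\nu=H^{-1}\sum_s\zeta(s)\nu_s^\pi$. With probability at least $1-\delta$, for all $\pi,\zeta$ such that $\bar\nu$ is supported on $\{d>0\}$,*

$$\langle\zeta,V^\pi-V^{\pi_T}\rangle\le CH\iota\sqrt{\frac{\operatorname{sp}(V^\pi)\,\langle\bar\nu,1/d\rangle}{T}}+\frac{CH^2\iota^6\langle\bar\nu,t_{\rm hit}\rangle}{T}.$$

If $\pi$ is deterministic and $\bar\nu\le C^\pi d$, then $\langle\bar\nu,1/d\rangle\le nC^\pi$. For a mixing chain, the sample complexity is then

$$\tilde O\left(nC^\pi H^2\left[\frac{\operatorname{sp}(V^\pi)}{\epsilon^2}+\frac1{(1-\sigma_b)\epsilon}\right]\right).$$

The leading term refines the minimax rate $nC^\pi H^3/\epsilon^2$ known for independent data [15, 16].

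**Corollary 3.** *Suppose that the behavior policy is positive and its chain is irreducible. Put $d_{\min}=\min_xd(x)$, $t_{\max}=\max_xt_{\rm hit}(x)$ and $B_0=\max\{1,\operatorname{sp}(h^*)\}$, where $h^*$ solves the average-reward optimality equation. Run copies of Algorithm 1 with $H=2,4,\dots,2^{\lceil\log_2T\rceil}$ on the same trajectory, splitting $\delta$ equally. Return the last iterate of the copy that maximizes $\min_sV_T(s)/H$. For $\varepsilon\in(0,1]$, a budget of*

$$T=\tilde O\left(\frac{B_0}{d_{\min}\varepsilon^2}+\frac{B_0t_{\max}}{\varepsilon}\right)$$

*suffices for its average reward to be $\varepsilon$-optimal from every state, with probability at least $1-\delta$.*

The procedure needs no knowledge of $B_0$, $d_{\min}$ or $t_{\max}$. For communicating MDPs, it saves a span factor in the leading term of the value-based bound in [14], and improves the policy-based rate there from $\varepsilon^{-4}$ to $\varepsilon^{-2}$. Choosing a horizon by a certified lower bound follows Zurek and Chen [20].

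### 2.3 Proof of Theorem 1

We track the Bellman residual of the target table,

$$g_t(x)=r(x)+\gamma PW_t(x)-W_t(s),\qquad x=(s,a).$$

By (1), for every $\pi$ and $s_0$,

$$V^\pi(s_0)-W_t(s_0)=\langle\nu^\pi_{s_0},g_t\rangle.\tag{5}$$

It therefore suffices to bound $g_t(x)$ from above, one pair at a time. Call $s$ *clipped* at iteration $t$ if $V_t(s)-Y_t(s)\ge b_t$. A clipped state rises at least as fast as any other, so its residuals cannot grow. At an unclipped state, the actor and critic recursions force the residuals to be small.

#### 2.3.1 Analysis of the Actor

Since $Q_t$ is nondecreasing, Condition 1 gives the actor drift

$$V_{t+1}(s)\ge(1-\omega)V_t(s)+\omega\Big(\max_aQ_t(s,a)-b_t/4\Big).\tag{6}$$

For $u\le t$, we have $\max_aQ_t(s,a)\ge V_u(s)$ and $b_t\le b_u$. Hence (6) and induction on $t$ yield

$$V_{t+1}\ge V_t-c_t/4,\qquad V_t\ge V_u-b_u/4\quad(u\le t).\tag{7}$$

The next lemma holds on every trajectory and is proved in Appendix A.1.

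**Lemma 1.** *At all times and for all $j<J$,*

$$V_t-Y_t\ge-b_t,\qquad\|W_{t+1}-W_t\|\le c_t,\qquad\|D_{j,t}\|\le R_{j,t},$$

$$\|\Psi_t\|\le8H\rho_t,\qquad\|\Psi_{t+1}-\Psi_t\|\le c_t/4.$$

Together with (7), it gives

$$Y_u\le V_t+2b_u\qquad(u\le t).\tag{8}$$

#### 2.3.2 Analysis of the Critic

The only probabilistic input is the following lemma, proved in Appendix A.2. From now on we work on its event.

**Lemma 2.** *With probability at least $1-\delta/2$, for all $x$, $j\le J$ and $t<T$,*

$$0\le PF_{j,t}(x)-\mathcal L_{j,t}(x)\le\sqrt{\frac{12\iota\operatorname{Var}_x(F_{j,t})}{M+1}}+\frac{26\iota\operatorname{sp}(F_{j,t})}{M+1},$$

*where $M$ is the count used in $\mathcal L_{j,t}(x)$.*

*Proof of Theorem 1(1).* For $u<t$, Lemma 2 and (8) give $\Theta_u\le r+\gamma PY_u-2b_u\le r+\gamma PV_t$. Also $Q_t\le\max\{0,\Theta_0,\dots,\Theta_{t-1}\}$ and $V_t\ge0$. Thus $Q_t\le r+\gamma PV_t$. The right side is the Bellman operator of $\pi_t$ applied to $Q_t$. Iterating this monotone contraction gives $Q_t\le Q^{\pi_t}$. ∎

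We record two consequences, valid for all $t\le T$:

$$-8H\le W_t\le9H,\qquad W_t\le V_T+2b_0.\tag{9}$$

For the first, $V_t-\Psi_t$ lies in $[-8H,9H]$, and each entry of $W_{t+1}$ lies between the corresponding entries of $W_t$ and $V_t-\Psi_t$. For the second, fix $s$ and let $u\in[0,T]$ maximize $W_u(s)$. Dropping the quadratic terms of $\Psi_u$ and telescoping gives

$$\Psi_u(s)\ge\theta\sum_{j<J}\big(2W_u(s)-X_{j,u}(s)-X_{j+1,u}(s)\big)\ge0.$$

Hence $W_u(s)\le Y_u(s)$, and (8) applies.

We next show that a large residual produces a large backup. Put $\beta=2\theta J\le2^{-9}$ and $q=2^{-1/(4L)}$, and define

$$Z_t(x)=Y_t(s)+(1+\beta)g_t(x),\qquad e_i(x)=\gamma\operatorname{sd}_x(W_{iL})\sqrt{\frac{12\iota}{N(x)}}+\frac{26\iota\operatorname{sp}(W_{iL})}{N(x)},$$

$$\Gamma_t(x)=q^t+\mathbf 1\{\ell(x)>L\}+2^{25}\kappa(x)\rho_t+\sum_{0\le i<t/L}q^{t-iL}e_i(x).$$

Since $\rho_{t+1}\ge q^{1/2}\rho_t$, we have

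$$\Gamma_{t+1}\ge q\Gamma_t,\qquad\Gamma_u\le2\Gamma_t\ \text{ for }0\le t-u\le4L,\qquad\Gamma_t\ge b_t,\qquad\Gamma_0\ge1.\tag{10}$$

**Proposition 2.** *Fix $x$ and $t<T$. If $g_u(x)\le\eta$ for all $t-3L\le u\le t$, then*

$$\Theta_t(x)\ge Z_t(x)-\beta\eta-2\Gamma_t(x).$$

*Proof.* We drop the index $t$ from $X,D,F,R$ and $f$.

*Step 1: the gain from convexity.* For a vector $v$, write $g(v)=r(x)+\gamma Pv(x)-v(s)$. Each $X_j$ is a convex combination of vectors $W_u$ with $t-3L\le u\le t$. Hence $\xi_j:=\eta-g(X_j)\ge0$.

On $[-R_j,R_j]$, the slope of $f_j$ lies between $1+2\theta(J-j-1)$ and $1+2\theta(J-j)$. Put $w_j=f_j'(D_j(s))$ and $w_J=1$. By Lemma 1,

$$1+\beta\ge w_0\ge w_1\ge\dots\ge w_J=1.$$

Let $\lambda_j=\theta/(2R_j)$ be the quadratic coefficient of $f_j$. We have $\gamma PD_j(x)-D_j(s)=\xi_{j+1}-\xi_j$. Applying (2) to $D_j$ therefore gives

$$\gamma PF_j(x)-F_j(s)\ge w_j(\xi_{j+1}-\xi_j)+\gamma\lambda_j\operatorname{Var}_x(D_j).$$

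Sum over $j<J$, add $g(X_J)=\eta-\xi_J$, and collect terms:

$$g(Y_t)\ge\eta-w_0\xi_0+\sum_{j=1}^J(w_{j-1}-w_j)\xi_j+\gamma\sum_{j<J}\lambda_j\operatorname{Var}_x(D_j).$$

The first sum is nonnegative, and $w_0\xi_0\le(1+\beta)(\eta-g_t(x))$. Thus

$$r(x)+\gamma PY_t(x)\ge Z_t(x)-\beta\eta+\gamma\sum_{j<J}\lambda_j\operatorname{Var}_x(D_j).\tag{11}$$

*Step 2: the loss from estimation.* If $t<2^j$, then $F_j=0$ and level $j$ has no error. Otherwise its block lies in $[0,T)$, so $M+1\ge2^j/\ell(x)$.

For $j<J$, the slope bound gives $\operatorname{Var}_x(F_j)\le2\operatorname{Var}_x(D_j)$ and $\operatorname{sp}(F_j)\le3R_j$. By Lemma 2 and the AM–GM inequality,

$$PF_j(x)-\mathcal L_{j,t}(x)\le\lambda_j\operatorname{Var}_x(D_j)+\Big(\frac6{\lambda_j}+78R_j\Big)\frac{\iota\ell(x)}{2^j}\le\lambda_j\operatorname{Var}_x(D_j)+\frac{208\,\iota\ell(x)c_t}{\theta}.$$

After multiplication by $\gamma$, the variance terms cancel those in (11). The other terms sum to at most $2^{18}\iota^4\ell(x)c_t$. Together with the offset $2b_t$ in $\Theta_t$, this is at most $2\cdot2^{25}\kappa(x)\rho_t$.

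At level $J$, either $F_J=0$ or $M+1\ge N(x)$. The vector $X_J$ is a convex combination of two snapshots $W_{iL}$ with $0<t-iL<3L$, and snapshots with $i\le0$ vanish. Standard deviation and span are seminorms. Hence $\gamma$ times the error at this level is at most $2\sum_{0\le i<t/L}q^{t-iL}e_i(x)$.

Finally, $r(x)-\hat r_t(x)\le\mathbf 1\{t<\ell(x)\}\le2q^t+\mathbf 1\{\ell(x)>L\}$. The uncancelled losses total at most $2\Gamma_t(x)$. ∎

#### 2.3.3 Combining the Actor and the Critic

**Proposition 3.** *Let $t_1\le T$. Suppose that $s$ is never clipped $L$ times in a row during iterations $0,\dots,t_1-1$. Then $g_t(s,a)\le32\Gamma_t(s,a)$ for all $a$ and $t\le t_1$.*

*Proof.* Fix $x=(s,a)$ and suppress the arguments $x$ and $s$. We prove by induction that

$$Z_t-Q_t\le8\Gamma_t,\qquad Z_t-V_t\le13\Gamma_t,\qquad g_t\le32\Gamma_t.\tag{12}$$

These hold at $t=0$, because $g_0\le1$ and $Z_0\le2$. Assume they hold through time $t<t_1$.

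By (10), and since $g_u=g_0$ for $u<0$, Proposition 2 applies with $\eta=64\Gamma_t$. It gives $\Theta_t\ge Z_t-3\Gamma_t$. Lemma 1 gives $|g_{t+1}-g_t|\le2c_t$ and $|Z_{t+1}-Z_t|\le4c_t\le4\omega\Gamma_t$. Also $1-q\le1/(4L)\le\omega/32$.

The critic satisfies $Q_{t+1}\ge(1-\omega)Q_t+\omega\Theta_t$, so

$$Z_{t+1}-Q_{t+1}\le\big(8(1-\omega)+3\omega+4\omega\big)\Gamma_t\le8q\Gamma_t\le8\Gamma_{t+1}.$$

The actor drift (6) gives

$$Z_{t+1}-V_{t+1}\le\big(13(1-\omega)+8\omega+\omega/4+4\omega\big)\Gamma_t\le13q\Gamma_t\le13\Gamma_{t+1}.$$

It remains to bound the residual. At a clipped iteration $u$, the entry $W(s)$ increases by $c_u$, and no entry increases by more. Hence $g_{u+1}\le g_u$. If all iterations $0,\dots,t$ are clipped, then $t+1<L$ and $g_{t+1}\le g_0\le2\Gamma_{t+1}$.

Otherwise let $u\le t$ be the last unclipped iteration, so that $t+1-u\le L$. Then

$$(1+\beta)g_u=(Z_u-V_u)+(V_u-Y_u)\le13\Gamma_u+b_u\le14\Gamma_u.$$

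Therefore $g_{t+1}\le g_{u+1}\le14\Gamma_u+2c_u\le16\Gamma_u\le32\Gamma_{t+1}$. ∎

#### 2.3.4 Solving the Recursion

Both remaining parts use the estimate

$$\sum_{0\le i<t/L}q^{(t-iL)/2}\le\frac1{1-2^{-1/8}}\le13.\tag{13}$$

*Proof of Theorem 1(2).* During the first half of the run, $L$ consecutive clipped iterations would raise an entry of $W$ by $128H$. This contradicts (9). By Proposition 3, $g_t\le32\Gamma_t$ at every pair for all $t\le T/2$.

Fix $\pi$ and $s_0$, and put

$$\nu=\nu^\pi_{s_0},\qquad y_t=\langle\nu,\Gamma_t\rangle,\qquad U_t=V^\pi-W_t,\qquad E=\big\langle\nu,\ \sigma^\pi\sqrt{\iota/N}+\kappa\big\rangle.$$

Note that $b_0\le128E$ and $H/T\le E$. If $U_t(s_0)<0$ for some $t\le T/2$, then (9) gives $V^\pi(s_0)-V_T(s_0)\le2b_0$, and we are done.

Assume instead that $U_t(s_0)\ge0$ for all $t\le T/2$. We have $\|U_t\|\le9H$ and $(U_t-\gamma P_\pi U_t)(s)=\sum_a\pi(a\mid s)g_t(s,a)$. By (3) and (5),

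$$\gamma\langle\nu,\operatorname{Var}(U_t)\rangle\le2\sum_{x=(s,a)}\nu(x)\big(U_t(s)+9H\big)g_t(x)-18HU_t(s_0)\le1152Hy_t.$$

Now use $\operatorname{sd}_x(W_t)\le\operatorname{sd}_x(V^\pi)+\operatorname{sd}_x(U_t)$, the bound $\operatorname{sp}(W_t)\le17H$, Cauchy–Schwarz and (4). For $iL\le T/2$, they give

$$\langle\nu,e_i\rangle\le CE+C\sqrt{Ey_{iL}}\le CE+y_{iL}/26.$$

Since $\mathbf 1\{\ell>L\}\le\kappa$, there is an absolute constant $C_1$ such that

$$y_t\le Hq^t+C_1E+\frac1{26}\sum_{0\le i<t/L}q^{t-iL}y_{iL}\qquad(t\le T/2).$$

Induction with (13) yields $y_t\le2Hq^{t/2}+2C_1E$. Our choice of $L$ gives $q^{T/4}\le1/T$, so $y_{T/2}\le CE$. By (9) and (5),

$$V^\pi(s_0)-V_T(s_0)\le32y_{T/2}+2b_0\le CE.\qquad∎$$

*Proof of Theorem 1(3).* For a nonnegative function $f$ on pairs, write $\|f\|_*=\max_s\langle\nu_s^{\pi^*},f\rangle$. Put $\kappa_0=2^{-28}$ and

$$\Lambda=\Big\|\sigma^{\pi^*}\sqrt{12\iota/N}+26B\iota/N\Big\|_*.$$

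We may assume $H\ge26\Lambda$, since $\|V^*-V_T\|\le H$. The hypothesis gives $b_t\le\rho_t$ and, by (4), $\|\iota/N\|_*\le\kappa_0$. On the pairs used by $\pi^*$, it also gives

$$\Gamma_t\le2\rho_t+\sum_{0\le i<t/L}q^{t-iL}e_i.\tag{14}$$

By Lemma 1 and part (1), $W_t\le V^*+9H\rho_t$ for all $t$.

We prove two claims by strong induction over the times $t\le T$ with $H\rho_t\ge26\Lambda$:

- (i) no state is clipped $L$ times in a row before time $t$;
- (ii) $\|\Gamma_t\|_*\le3H\rho_t$.

By Proposition 3 and (5), these claims imply

$$-9H\rho_t\le V^*-W_t\le96H\rho_t.\tag{15}$$

Assume that they hold at all earlier times.

For (i), only a run over the iterations $t-L,\dots,t-1$ remains to be excluded. Such a run would give $W_t(s)-W_{t-L}(s)\ge128H\rho_t$. But (15) at time $t-L$ bounds this difference by $(9+96\cdot2^{1/8})H\rho_t<128H\rho_t$.

For (ii), fix $iL<t$, and put $h=H\rho_{iL}$ and $U=V^*-W_{iL}+9h$. Then $0\le U\le105h$ and

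$$(U-\gamma P_{\pi^*}U)(s)\le32\sum_a\pi^*(a\mid s)\Gamma_{iL}(s,a)+9h/H.$$

By (3), $\gamma\|\operatorname{Var}(U)\|_*\le2(105h)^2$. Cauchy–Schwarz now gives

$$\|e_i\|_*\le\Lambda+105h\big(\sqrt{24\kappa_0}+26\kappa_0\big)\le\Lambda+h/26\le h/13.$$

Since $\rho_{iL}\le q^{-(t-iL)/2}\rho_t$, claim (ii) follows from (13) and (14).

Finally, $H\rho_T\le H/T<26\Lambda$, because $N\le T$. Let $t<T$ be the last time with $H\rho_t\ge26\Lambda$. Then $H\rho_t\le52\Lambda$. By (8), Lemma 1 and (15),

$$V^*\ge V_T\ge W_t-8H\rho_t-2b_t\ge V^*-106H\rho_t\ge V^*-C\Lambda.\qquad∎$$

## 3 Conclusion

A single-loop actor–critic method can compete with every policy that its trajectory covers, whatever rule generated the trajectory. When an optimal policy is covered, the same algorithm attains the span-dependent minimax rate, up to logarithms and an additive term linear in the horizon.

Two questions remain. First, we do not know whether $Ht_*$ can be replaced by $H/d_*+t_*$ with nearly linear memory. Second, our proof uses entrywise monotonicity throughout, so an extension to function approximation would need a different argument.

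## Appendix A. Proofs of the Technical Lemmas

### A.1 Proof of Lemma 1

We use induction on the first inequality, which holds at time zero. Suppose that it holds through time $t$. The target update then gives $\|W_{u+1}-W_u\|\le c_u$ for $u\le t$.

Let $t'\in\{t,t+1\}$. Every increment of $W$ within $[t'-3L,t']$ has norm at most $2c_{t'}$. For $j\ge1$, the two snapshots in $X_{j,t'}$ have weighted mean age $2^{j+1}$. Hence $\|X_{j,t'}-W_{t'}\|\le2^{j+2}c_{t'}$, which also holds for $j=0$. It follows that

$$\|D_{j,t'}\|\le12\cdot2^jc_{t'}\le R_{j,t'}.$$

The map $z\mapsto f_{j,t'}(z)-z$ vanishes at zero and is $2\theta(J-j)$-Lipschitz on $[-R_{j,t'},R_{j,t'}]$. Since $\Psi_{t'}=\sum_{j<J}(F_{j,t'}-D_{j,t'})$,

$$\|\Psi_{t'}\|\le32\theta c_{t'}\sum_{j<J}(J-j)2^j\le64\theta Lc_{t'}\le8H\rho_{t'}.$$

For $j\ge1$ and $k=\lfloor t/2^j\rfloor$, we have

$$X_{j,t+1}-X_{j,t}=2^{-j}\big(W_{(k-1)2^j}-W_{(k-2)2^j}\big),$$

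including at block boundaries. So every $X_j$ moves by at most $2c_t$, and every $D_j$ by at most $4c_t$. With $R_{j,t}$ held fixed, this changes the $j$th summand of $\Psi$ by at most $8\theta Jc_t$. Replacing $R_{j,t}$ by $R_{j,t+1}$ changes it by at most

$$\frac\theta2R_{j,t+1}^2\Big(\frac1{R_{j,t+1}}-\frac1{R_{j,t}}\Big)\le\frac\theta2(R_{j,t}-R_{j,t+1})\le\frac{\theta R_{j,t}}{16L}\le\theta c_t.$$

Therefore $\|\Psi_{t+1}-\Psi_t\|\le9\theta J^2c_t\le c_t/4$.

Combining this with (7) and $W_{t+1}-W_t\le\omega(V_t-Y_t)$ gives

$$V_{t+1}-Y_{t+1}\ge(1-\omega)(V_t-Y_t)-c_t/2\ge-(1-\omega/2)b_t\ge-b_{t+1}.$$

The last step uses $b_{t+1}\ge(1-1/(8L))b_t$ and $\omega L\ge8$. ∎

### A.2 Proof of Lemma 2

If $M\le1$, the error lies in $[0,\operatorname{sp}(F_{j,t})]$ and the claim is immediate. This covers $j=0$.

For $M\ge2$, we use Theorems 4 and 10 of [21]. Consider $M$ i.i.d. variables with mean $\mu$ and variance $v$, taking values in an interval of length $R$. Let $\hat\mu$ and $\hat v$ be their sample mean and unbiased sample variance. With probability at least $1-5e^{-\iota}$,

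$$|\hat\mu-\mu|\le\sqrt{\frac{2\hat v\iota}M}+\frac{7R\iota}{3(M-1)},\qquad\sqrt{\hat v}\le\sqrt v+R\sqrt{\frac{2\iota}{M-1}}.$$

On this event the lower confidence bound is at most $\mu$. It falls short of $\mu$ by at most

$$\sqrt{\frac{8v\iota}M}+\frac{26R\iota}{3(M-1)}\le\sqrt{\frac{12v\iota}{M+1}}+\frac{26R\iota}{M+1}.$$

Fix $x$, $t$ and $j\ge1$, and condition on the history at the start of the sampling block. This determines $F_{j,t}$. List the next states after successive visits to $x$ in the block, and extend the list by independent draws from $p(\cdot\mid x)$. Each visit is determined before its next state is drawn, so the extended list is i.i.d. with this law.

Apply the preceding bounds to every prefix of the list with length $2\le M\le L$. There are at most $nmT^3$ choices of $(x,t,j,M)$, so the total failure probability is at most $5nmT^3e^{-\iota}=\delta/2$. ∎

## Appendix B. Proofs of the Corollaries

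**Lemma 3.** *Suppose that the behavior chain has a single recurrent class. With probability at least $1-\delta/2$, for every $x$ with $d(x)>0$, every interval in $[0,T)$ of length $k\ge4\iota t_{\rm hit}(x)$ contains more than $d(x)k/4$ visits to $x$. In particular, $\ell(x)\le5\iota t_{\rm hit}(x)$, and $N(x)\ge d(x)L/4$ if $L\ge4\iota t_{\rm hit}(x)$.*

*Proof.* Let $K$ be the kernel on pairs, and write $\bar t=t_{\rm hit}(x)$. Let $h(y)$ be the expected time to reach $x$ from $y$, with $h(x)=0$. First-step analysis and Kac's return-time formula give

$$Kh-h=\mathbf 1_x/d(x)-1.\tag{16}$$

Thus $\psi=1+h/\bar t\in[1,2]$ satisfies

$$K\psi\le\psi\exp\big((\mathbf 1_x/d(x)-1/2)/\bar t\,\big).$$

Let $M$ count the visits in a fixed interval of length $k$. The associated supermartingale gives $\mathbb E\exp((k/2-M/d(x))/\bar t)\le2$. Hence

$$\mathbb P(M\le d(x)k/4)\le2e^{-k/(4\bar t)}\le2e^{-\iota}.$$

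A union bound over at most $nmT^2$ pairs and intervals completes the proof. ∎

We also apply (3) to $f=V^\pi-\min V^\pi$, for which $f-\gamma P_\pi f\le1$. This gives

$$\langle\nu_s^\pi,(\sigma^\pi)^2\rangle\le2H\operatorname{sp}(V^\pi).\tag{17}$$

**Proof of Corollary 1.** On the pairs of $\pi^*$, Lemma 3 and the lower bound on $T$ give $\kappa\le2^{-28}$ and $\iota/N\le128\iota^2/(d_*T)$. By (4) and $B\le H$, we have $B\iota/N\le1$ there, so $B\iota/N\le\sqrt{B\iota/N}$. By (17) and Cauchy–Schwarz, $\langle\nu_s^{\pi^*},\sigma^{\pi^*}\rangle\le H\sqrt{2B}$.

Theorem 1(3) now bounds $\|V^*-V_T\|$, and part (1) gives $0\le Q^*-Q^{\pi_T}\le\gamma P(V^*-V_T)$. The failure event contributes at most $H^2\delta$ to the mean square. ∎

**Proof of Corollary 2.** Average Theorem 1(2) over $\zeta$. Lemma 3 gives $\kappa(x)\le CH\iota^6t_{\rm hit}(x)/T$. If $L<4\iota t_{\rm hit}(x)$, the statistical error at $x$ is at most $H\sqrt\iota$ and obeys the same bound. At the other pairs, $\iota/N(x)\le128\iota^2/(d(x)T)$. Cauchy–Schwarz and (17) then give the first term. ∎

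**Proof of Corollary 3.** The MDP is communicating. Its optimal average reward $\bar r^*$ is therefore constant, and $\bar r^*+h^*=\max_a(r+Ph^*)$ has a solution [22, Chapters 8–9].

The vector $H\bar r^*+h^*-\max h^*$ is a subsolution of the discounted optimality equation, and $H\bar r^*+h^*-\min h^*$ is a supersolution. Hence $\|V^*-H\bar r^*\|\le B_0$ and $B\le2B_0$ for every $H$.

Let $P_\pi^\infty$ be the Cesàro limit of the powers of $P_\pi$. The average reward of $\pi$ equals $P_\pi^\infty V^\pi/H$, which is at least $\min V^\pi/H$. By Theorem 1(1), the score of each copy is thus a lower bound on its average reward from every state.

Take the copy with $2B_0/\varepsilon\le H<4B_0/\varepsilon$, and apply Corollary 1 with $\epsilon=B_0$. Under the stated budget, its score is at least $\bar r^*-2B_0/H\ge\bar r^*-\varepsilon$. The selected copy scores at least as much. ∎

**Comparison of parameters.** As in [1], suppose that after $k$ steps the state chain is within total variation $2\sigma_b^k$ of stationarity. Iterating (16) gives

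$$h(y)=\frac1{d(x)}\sum_{k\ge0}\big(K^k(x,x)-K^k(y,x)\big)\le\frac1{d(x)}\Big(1+\frac4{1-\sigma_b}\Big).$$

Hence $t_{\rm hit}(x)\le6/((1-\sigma_b)d(x))$.

Next, follow the behavior policy from $s$ until the time $\tau$ at which it reaches $s'$, and act optimally afterwards. This shows that $V^*(s)\ge\mathbb E[\gamma^\tau]V^*(s')\ge V^*(s')-\mathbb E\tau$. Hence $B\le t_*$.

## Appendix C. Proof of the Lower Bound

We use the standard two-point method, as in [3]. The states are $0$ and $1$, the actions are $0,1,2$, and the reward equals the state. From state $0$, every action moves to state $1$ with probability $p_0$.

Put $\Delta=32\epsilon/H\le1/2$. In MDP $i\in\{1,2\}$, state $1$ is left with probability $p_0(1-\Delta)$ under action $i$, with probability $p_0(1+\Delta)$ under action $3-i$, and with probability $2p_0$ under action $0$. At both states, the behavior policy plays actions $1$ and $2$ with probability $\alpha$ each. State $1$ has stationary probability in $[1/3,1/2]$, so $d_*\in[\alpha/3,\alpha/2]$.

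A policy that leaves state $1$ with probability $p'$ satisfies

$$V^\pi(1)-V^\pi(0)=\frac1{1-\gamma+\gamma(p_0+p')},\qquad Q^\pi(0,a)=\frac{H\gamma p_0}{1-\gamma+\gamma(p_0+p')}.$$

In particular, $B\in[1/(3p_0),1/p_0]$. If $\pi(i\mid1)\le1/2$ in MDP $i$, then $p'\ge p_0$. Since $\gamma\ge3/4$, this implies

$$Q^*(0,a)-Q^\pi(0,a)\ge H\gamma^2\Delta/9\ge2\epsilon.$$

A successful method must therefore give the event $\{\pi(1\mid1)>1/2\}$ probability at least $3/4$ in the first MDP and at most $1/4$ in the second. By Pinsker's inequality, the relative entropy between the two trajectory laws is at least $1/2$.

The two MDPs differ only under actions $1$ and $2$ at state $1$. Each such transition contributes relative entropy at most $(2p_0\Delta)^2/(p_0/4)=16p_0\Delta^2$, and their expected number is at most $2\alpha T$. The chain rule gives $32\alpha Tp_0\Delta^2\ge1/2$, so

$$T\ge\frac{H^2}{2^{16}\alpha p_0\epsilon^2}=\Omega\Big(\frac{BH^2}{d_*\epsilon^2}\Big).$$

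This proves Proposition 1. ∎
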